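\documentclass[10pt,a4paper]{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem*{CSP}{Constraint satisfaction problem}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\aK}{\alpha_{\mathrm{K}}}
\newcommand{\aAT}{\alpha_{\mathrm{dAT}}}

\begin{document}
\title{Continuous and discontinuous replica symmetry breaking in the unsupervised classification of structured data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Doublets of correlated points can be classified without labels, by searching for a hyperplane that cuts none of them. Using replicas, Pastore predicted that for every correlation $\rho$ this problem enters a phase with full replica symmetry breaking (RSB) continuously, at its de Almeida--Thouless line. In this paper I study the problem rigorously for Gaussian patterns. I find the exact load at which replica symmetry breaks, for every $\rho$, and show that it lies strictly inside the SAT phase. For $\rho\le3/4$ I prove the predicted transition to full RSB, with the predicted slope of the order parameter. For $\rho\ge0.95$ the prediction is false: a discontinuous transition comes first, and for $\rho$ near $1$ it leads to a phase with exactly one RSB step. For every $\rho$, the number of RSB steps diverges at the SAT/UNSAT line.
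\end{abstract}

\tableofcontents

\section{Introduction}

When the inputs of a classification task come in groups that share a label, the learner knows something before any label is revealed: the decision surface must not pass through a group. A simple model of this situation was introduced in~\cite{RPG,PREG}. It consists of $p\approx\alpha n$ random doublets in $\R^n$, with correlation $\rho$ between the two points of each, and asks for a hyperplane through the origin that splits no doublet. This unsupervised constraint satisfaction problem (uCSP) is not convex. Following Gardner~\cite{Gardner}, one studies the volume of its solutions. The questions are for which loads $\alpha$ this volume is replica symmetric (RS), and how the symmetry breaks on the way to the SAT/UNSAT line $\alpha_*(\rho)$.

Pastore~\cite{Pastore} addressed these questions within replica theory. He found that the RS solution loses local stability at the de Almeida--Thouless (dAT) line
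\begin{equation}\label{eq:dAT}
\aAT(\rho)=\frac{(\pi+2\arcsin\rho)^2}{8(1-\rho^2)},
\end{equation}
and he computed the slope of the order parameter there. He concluded that, for every $\rho$, a continuous transition takes place at this line, inside the SAT phase, and leads to a full RSB phase containing $\alpha_*$. An expansion around the RS solution cannot, however, detect a competing solution far from it. Discontinuous transitions of this kind are predicted for the spherical perceptron with a very negative margin~\cite{FPSUZ} and for binary perceptrons with even constraints~\cite{APZ}.

The closest rigorous results concern constraints that depend on one scalar gap variable. The Parisi formula for the spherical perceptron with a bounded continuous potential is proved in~\cite{OAI1}; it gives the free energy as an infimum, leaving the phases to be identified. The jamming point of the perceptron with margin $-1$ is analyzed in~\cite{OAI2}, using concavity of the potential, which has no counterpart here. Even potentials are studied in~\cite{DGHL} throughout the regime where the second moment method works. For the Sherrington--Kirkpatrick (SK) model, infinitely many RSB steps were established at zero temperature in~\cite{ACZ}, and full RSB at positive temperature in~\cite{Zhou,Lopatto}.

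The purpose of this paper is to locate the RSB transition of the uCSP and to determine its nature. For Gaussian patterns I prove the following.
\begin{itemize}
\item For every $\rho$, replica symmetry holds exactly up to an explicit load $\aK(\rho)$, and $\aK<\alpha_*$ (Theorem~\ref{thm:line}).
\item For $-1<\rho\le3/4$ one has $\aK=\aAT$. Just above this line the order parameter is supported on an interval, and its slope tends to the one found by Pastore (Theorem~\ref{thm:cont}).
\item For $\rho\ge0.95$ one has $\aK<\aAT$ and the transition is discontinuous. For $\rho\ge0.98$ the dAT line lies in the UNSAT phase, and for $\rho$ near $1$ the phase above $\aK$ has exactly one RSB step (Theorem~\ref{thm:disc}).
\item For every $\rho$, the number of RSB steps diverges as $\alpha\uparrow\alpha_*$ (Theorem~\ref{thm:jam}).
\end{itemize}
As in~\cite{ACZ,Zhou,Lopatto}, the phases are defined through the minimizer of the functional that gives the quenched entropy. The formula of~\cite{OAI1} does not cover hard constraints on a two-dimensional gap variable, so I adapt its proof to this case as a preliminary step.

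Section~\ref{sec:volume} defines the model and Section~\ref{sec:functional} the functional. The RSB transition is studied in Section~\ref{sec:RS} and the SAT/UNSAT line in Section~\ref{sec:jam}. Section~\ref{sec:end} lists what remains open. The auxiliary statements are proved in the appendices.

\section{Synaptic volume of the unsupervised problem}\label{sec:volume}

Fix $\rho\in(-1,1)$ and $\alpha>0$, and let $p=\lfloor\alpha n\rfloor$. The doublets are $(\xi^i,\bar\xi^i)\in\R^n\times\R^n$, $i\le p$. The pairs of coordinates $(\xi^i_j,\bar\xi^i_j)$ are independent centered Gaussian vectors with unit variances and correlation $\rho$. In~\cite{Pastore} the points are drawn from the hypercube, but the replicated action there retains only their covariance and is that of the Gaussian ensemble.

\begin{CSP}[uCSP]
Given the doublets, find a unit vector $W\in\R^n$ such that $(W\cdot\xi^i)(W\cdot\bar\xi^i)>0$ for all $i\le p$.
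\end{CSP}

I use the parameters
\[
\theta=\arccos\rho,\qquad \omega=\pi-\theta,\qquad \psi=\frac\omega\pi,\qquad \ell=-\log\psi,\qquad a=\frac{\sin\omega}{\omega},
\]
so that $\aAT=1/(2a^2)$. The two points of a doublet can be written as $\sin(\omega/2)g_1\pm\cos(\omega/2)g_2$, where $g_1,g_2$ are the rows of a $2\times n$ standard Gaussian matrix $G_i$. The $i$th constraint then says that $G_iW$ belongs to the double wedge
\[
K=\{h\in\R^2:\ |h_2|<\tan(\omega/2)\,|h_1|\},
\]
which has Gaussian measure $\psi$. With $\sigma_n$ the uniform probability on the unit sphere of $\R^n$, the synaptic volume is
\[
V=\int\prod_{i\le p}\one_K(G_iW)\,\sigma_n(\mathrm dW),\qquad \E V=\psi^p.
\]

Throughout, $d(h)$ is the distance from $h$ to $K$, and $Z$ and $N$ are standard Gaussians in $\R^2$ and $\R$. I write $\gamma_t$ for the density of $\sqrt t\,Z$, $\star$ for convolution, and $|\cdot|$ for the Euclidean norm of a vector or tensor. The positive constants $c,C$ may change from line to line.

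A first bound comes from counting dichotomies, in the spirit of~\cite{RPG,PREG}.

\begin{lemma}\label{lem:count}
If $\alpha>1$ and $(\alpha-1)\ell>\log(2e\alpha)$, then with probability tending to one the uCSP has no solution.
\end{lemma}

\begin{proof}
The $2p$ hyperplanes orthogonal to the points are almost surely in general position. A solution lies in a cell of their arrangement. The closure of this cell has an extreme ray, whose line is determined by $n-1$ of the hyperplanes and satisfies all constraints with $\bar K$ in place of $K$. For a given choice of $n-1$ hyperplanes, at least $p-n+1$ doublets are independent of that line. So a solution exists with probability at most $\binom{2p}{n-1}\psi^{p-n+1}\le e^{o(n)}(2e\alpha)^ne^{-n(\alpha-1)\ell}$.
\end{proof}

\section{The full RSB functional and its minimizer}\label{sec:functional}

Let $\mathcal M$ be the set of probability measures $\mu$ on $[0,1]$ with $q_M:=\max\supp\mu<1$. Put
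\[
x(q)=\mu([0,q]),\qquad \lambda(q)=\int_q^1x(t)\dd t,\qquad S(\mu)=\frac12\int_0^1\Big[\frac1{\lambda(q)}-\frac1{1-q}\Big]\mathrm dq .
\]
The last integrand is nonnegative. Let $f=f_\mu$ solve the Parisi equation
\begin{equation}\label{eq:PDE}
\partial_qf=-\tfrac12\big(\Delta f+x(q)|\nabla f|^2\big),\qquad f(1,\cdot)=\log\one_K .
\end{equation}
For finitely supported $\mu$ this means that
\begin{equation}\label{eq:CH}
f(q,\cdot)=m^{-1}\log\gamma_{t-q}\star e^{mf(t,\cdot)}\qquad\text{whenever $x=m$ on $[q,t)$},
\end{equation}
read as $\gamma_{t-q}\star f(t,\cdot)$ when $m=0$. General $\mu$ are reached by continuity (App.~\ref{app:reg}). The function $f$ is even in $h$ and nonpositive. For $q\ge q_M$ it equals $f_0(q,h):=\log\gamma_{1-q}\star\one_K(h)$. Define
\[
U(\mu)=f(0,0),\qquad \mathcal P_\alpha=S+\alpha U,\qquad s(\alpha)=\inf_{\mathcal M}\mathcal P_\alpha,\qquad \alpha_*=\sup\{\alpha:s(\alpha)>-\infty\}.
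\]
Up to a linear change of the gap variable, $\mathcal P_\alpha$ is the full RSB functional of~\cite[Sec.~3]{Pastore}. Its link with the uCSP is proved in App.~\ref{app:volume}.

\begin{proposition}\label{prop:formula}
One has $0<\alpha_*<\infty$, and $s(\alpha)\to-\infty$ as $\alpha\uparrow\alpha_*$. For $\alpha<\alpha_*$, $n^{-1}\log V\to s(\alpha)$ in probability. For $\alpha>\alpha_*$, with probability tending to one there is no solution.
\end{proposition}

Let $B$ be a planar Brownian motion and let $X$ solve
\[
\mathrm dX_q=x(q)\nabla f(q,X_q)\dd q+\mathrm dB_q,\qquad X_0=0 .
\]
Inside an expectation, $f$ and its spatial derivatives are evaluated at $(q,X_q)$. I write $H=D^2f$. The next lemma and Proposition~\ref{prop:min} are proved in App.~\ref{app:PDE}.

\begin{lemma}\label{lem:f}
(a) Fix $\bar q<1$. For $q\le\bar q$ and $\supp\mu\subset[0,\bar q]$ one has $|D^kf(q,h)|\le C_k(1+|h|)^k$ for $k\ge1$, uniformly in $\mu$. The expectation of any polynomial in $f$ and its spatial derivatives is continuous in $(\mu,q)$, for the weak topology on $\mu$.

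(b) For all $\mu\in\mathcal M$, $q<1$ and $\delta>0$,
\begin{equation}\label{eq:sandwich}
-\tfrac{1+\delta}2\,d(h)^2-C_\delta(1-q)\le(1-q)f_0(q,h)\le\lambda(q)f(q,h)\le-\tfrac12\,\gamma_{1-q}\star d^2(h).
\end{equation}
In particular $c\le\lambda(0)|U(\mu)|\le\ell$.

(c) For $0<q<1$ the density of $X_q$ is at least $\gamma_q(h)\exp[x(q^-)f(q,h)]$. If $\mu=\delta_0$, it equals $\gamma_q(h)e^{f_0(q,h)}/\psi$.
\end{lemma}

The first variation of $\mathcal P_\alpha$ is expressed by the function $\Lambda$ on $[0,1)$ defined by
\begin{equation}\label{eq:Lambda}
\Lambda(0)=0,\qquad \Lambda'(q)=\alpha\,\E|\nabla f|^2-\int_0^q\frac{\mathrm dt}{\lambda(t)^2}.
\end{equation}
Since $f$ is even, $\Lambda'(0)=0$. Differentiating~\eqref{eq:PDE} in $h$ and applying It\^o's formula shows that $\nabla f(q,X_q)$ is a martingale and that
\begin{equation}\label{eq:L23}
\Lambda''=\alpha\,\E|H|^2-\lambda^{-2},\qquad \Lambda'''=A_1-2xA_2,
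\end{equation}
where $A_1=\alpha\,\E|D^3f|^2$ and $A_2=\lambda^{-3}+\alpha\,\E\Tr H^3$. In the same way, with $\Theta=\sum f_{ijk}f_{ijl}f_{kl}$,
\begin{equation}\label{eq:A12}
A_1'=\alpha\,\E\big[|D^4f|^2-6x\Theta\big],\qquad A_2'=3x\lambda^{-4}+3\alpha\,\E\big[\Theta-x\Tr H^4\big].
\end{equation}
The functions $\Lambda'',A_1,A_2$ are locally Lipschitz, and the formulas for their derivatives hold wherever $x$ is continuous. Setting the successive derivatives of $\Lambda$ to zero gives the saddle point, marginality, breaking point and slope equations of~\cite{Pastore}. The next statement supplements these local equations with a global condition, which is also sufficient.

\begin{proposition}\label{prop:min}
For any $\alpha>0$, a measure $\mu\in\mathcal M$ minimizes $\mathcal P_\alpha$ if and only if
\begin{equation}\label{eq:opt}
\Lambda\le0\ \text{ on }[0,1),\qquad \Lambda=0\ \text{ on }\supp\mu .
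\end{equation}
For $0<\alpha<\alpha_*$ there is exactly one minimizer $\mu_\alpha$. It depends continuously on $\alpha$, its support contains $0$, and $q_M$ stays away from $1$ when $\alpha$ stays away from $\alpha_*$.
\end{proposition}

I write $\Lambda_\alpha$ for the function~\eqref{eq:Lambda} at $\mu_\alpha$. By Lemma~\ref{lem:f}(a), $\Lambda_\alpha$ and its first two derivatives are jointly continuous in $(\alpha,q)$. The problem is called RS if $\mu_\alpha$ is a point mass, $k$RSB if it consists of $k+1$ atoms, and full RSB if its support contains an interval.

\section{The RS solution and its breaking}\label{sec:RS}

For $q\in(0,1)$ let $P_q=\gamma_{1-q}\star\one_K(\sqrt q\,Z)$, a random variable of mean $\psi$. Define
\begin{equation}\label{eq:aK}
\Psi(q)=\E\Big[\frac{P_q}\psi\log\frac{P_q}\psi\Big],\qquad J(q)=-q-\log(1-q),\qquad \aK=\inf_{0<q<1}\frac{J(q)}{2\Psi(q)} .
\end{equation}

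\begin{theorem}\label{thm:line}
For every $\rho\in(-1,1)$ one has $0<\aK\le\aAT$ and $\aK<\alpha_*$. If $\alpha\le\aK$, then $\mu_\alpha=\delta_0$ and $s(\alpha)=\alpha\log\psi$. If $\aK<\alpha<\alpha_*$, then $s(\alpha)<\alpha\log\psi$ and the problem is not RS.
\end{theorem}

\begin{proof}
Take $\mu=\delta_0$, for which $\mathcal P_\alpha=\alpha\log\psi$. By Lemma~\ref{lem:f}(c) and It\^o's formula,
\[
\Psi(q)=\E f_0(q,X_q)-\log\psi=\frac12\int_0^q\E|\nabla f_0|^2\dd t,
\]
so $\Lambda=2\alpha\Psi-J$. By~\eqref{eq:opt}, $\delta_0$ is a minimizer exactly when $\alpha\le\aK$. In particular $s(\aK)$ is finite. Since $s$ is nonincreasing and diverges at $\alpha_*$, this gives $\aK<\alpha_*$. For $\aK<\alpha<\alpha_*$ the minimizer is not $\delta_0$ and has $0$ in its support, so it is not a point mass.

It remains to expand $\Psi$ at $0$. Let $Y$ be $Z$ conditioned on $K$. Then
\begin{equation}\label{eq:cumulant}
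f_0(0,h)=\log\psi-|h|^2/2+\log\E e^{h\cdot Y}.
\end{equation}
The radius and the angle $\varphi$ of $Y$ are independent, with $\E|Y|^2=2$, $\E|Y|^4=8$, $\E e^{2i\varphi}=a$ and $\E e^{4i\varphi}=-a\rho$. Hence $D^2f_0(0,0)=\operatorname{diag}(a,-a)$ and $\Psi(q)\sim a^2q^2/2$. The ratio $J/(2\Psi)$ is positive and continuous. It tends to $\aAT$ as $q\to0$, and to infinity as $q\to1$ because $\Psi\le\ell$. Thus $0<\aK\le\aAT$.
\end{proof}

The function $2\alpha\Psi-J$ has the form of the RS potential of a teacher--student problem~\cite{BKMMZ}, in agreement with the link between condensation and planting known for sparse problems~\cite{CKPZ}. The dAT line only reflects its curvature at $q=0$. The nature of the transition depends on the whole function, through the conditions
\begin{align}
&\Psi(q)<a^2J(q)\quad\text{for all }q\in(0,1),\tag{C}\label{eq:C}\\
&\Psi(q)>a^2J(q)\quad\text{for some }q\in(0,1).\tag{D}\label{eq:D}
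\end{align}
I treat the two cases separately.

\subsection{Weakly correlated doublets: continuous transition to full RSB}

Put
\[
\chi=2+2\rho^2+6a\rho+6a^2=2+\tfrac12\rho^2+6\big(a+\tfrac12\rho\big)^2 .
\]
This is the slope computed in~\cite[Sec.~4.2]{Pastore}, in the present notation.

\begin{theorem}\label{thm:cont}
Condition~\eqref{eq:C} holds for $-1<\rho\le3/4$. Whenever it holds, $\aK=\aAT$, and for all $\alpha>\aAT$ close enough to $\aAT$ the support of $\mu_\alpha$ is an interval $[0,q_M]$ with $q_M>0$. The measure $\mu_\alpha$ has a smooth positive density $x'$ on $[0,q_M)$ and one atom, at $q_M$. As $\alpha\downarrow\aAT$,
\[
q_M\sim\frac12\Big(\frac\alpha{\aAT}-1\Big),\qquad \sup_{0\le q<q_M}|x'(q)-\chi|\to0 .
\]
\end{theorem}

\begin{proof}
The first assertion is proved in App.~\ref{app:C}. Under~\eqref{eq:C} we have $\aK=\aAT$ and $\Lambda_{\aK}<0$ on $(0,1)$. Let $\alpha\downarrow\aK$. Then $q_M$ is positive, stays away from $1$, and satisfies $\Lambda_\alpha(q_M)=0$. By continuity $q_M\to0$. By Lemma~\ref{lem:f}(a), uniformly in $q\le q_M$, the expectation of any polynomial in the derivatives of $f$ tends to its value for $f_0$ at $(0,0)$.

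At that point $H=\operatorname{diag}(a,-a)$ and $D^3f_0=0$. By~\eqref{eq:cumulant}, $D^4f_0$ is the fourth cumulant tensor of $Y$. For $h=(\cos t,\sin t)$, the moments listed after~\eqref{eq:cumulant} give
\[
\E(h\cdot Y)^4-3\big[\E(h\cdot Y)^2\big]^2=-\tfrac32a^2-2a\cos2t-\big(a\rho+\tfrac32a^2\big)\cos4t .
\]
The symmetric $4$-tensors that correspond to $1$, $\cos2t$ and $\cos4t$ are orthogonal, with squared norms $8/3$, $2$ and $8$. Therefore $|D^4f_0(0,0)|^2=4a^2\chi$. From~\eqref{eq:A12}, uniformly on $[0,q_M]$,
\begin{equation}\label{eq:limits}
A_1=o(1),\quad A_2=1+o(1),\quad A_1'=2\chi+o(1),\quad A_2'=3x(1-a^2)+o(1).
\end{equation}

Suppose that the support has a gap $(q_1,q_2)\subset[0,q_M]$, with both endpoints in the support. On the gap $x$ is a constant $m\le1$, so
\[
\Lambda''''=A_1'-2mA_2'\ge2\chi-6(1-a^2)+o(1)=(2\rho+3a)^2+9a^2-2+o(1).
\]
The constant on the right is positive. For $\rho\le0$ this follows from $a\ge2/\pi$. For $\rho\ge0$ it is at least $4\rho^2+18a^2-2$, and either $\rho^2\ge1/2$, or $\omega<3$ and $18a^2>2(1-\rho^2)$. By~\eqref{eq:opt}, $\Lambda$ and $\Lambda'$ vanish at $q_1$ and $q_2$. The remainder formula for Hermite interpolation then gives, for $q$ in the gap and some $\zeta$ in the gap,
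\[
\Lambda(q)=\tfrac1{24}\Lambda''''(\zeta)(q-q_1)^2(q-q_2)^2>0 .
\]
This contradicts~\eqref{eq:opt}. Since $0$ is in the support, the support is $[0,q_M]$.

Now $\Lambda$ vanishes on $[0,q_M]$. By~\eqref{eq:L23} and right-continuity, $x=A_1/(2A_2)$ on $[0,q_M)$. Thus $x$ is continuous there, and $x(0)=0$ because $f$ is even. By It\^o's formula, expectations of polynomials in the derivatives of $f$ have one more derivative in $q$ than $x$ has. By induction $x$ is smooth on $[0,q_M)$; this bootstrap is taken from~\cite{AC}. From~\eqref{eq:limits} we get $x'=\chi+o(1)$, which leaves an atom of mass $1-O(q_M)$ at $q_M$.

Finally, let $k=|D^2f_0|^2$. The identity $\Lambda''(q_M)=0$ reads $\alpha(1-q_M)^2\,\E k(q_M,X_{q_M})=1$. The process $k(q,X_q)$ starts from $2a^2$ and has drift
\[
|D^3f_0|^2-2\Tr(D^2f_0)^3+(x\nabla f-\nabla f_0)\cdot\nabla k,
\]
whose expectation is $o(1)$ on $[0,q_M]$. Hence $\alpha/\aAT=1+2q_M+o(q_M)$.
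\end{proof}

In this phase $\Lambda''=0$ on the whole support, which is the marginal stability predicted in~\cite{Pastore}.

\subsection{Strongly correlated doublets: random first order transition}

\begin{theorem}\label{thm:disc}
(a) Condition~\eqref{eq:D} holds for $0.95\le\rho<1$. Whenever it holds, $\aK<\aAT$ and the set $Q$ of minimizers in~\eqref{eq:aK} is a nonempty compact subset of $(0,1)$. As $\alpha\downarrow\aK$ one has $\mu_\alpha(\{0\})\to1$, while the rest of the support is nonempty and lies within distance $o(1)$ of $Q$.

(b) For $0.98\le\rho<1$ one has $\alpha_*<\aAT$. As $\rho\to1$,
\[
\aK\sim\alpha_*\sim\frac\pi\theta\log\frac1\theta,\qquad\text{whereas}\qquad\aAT\sim\frac{\pi^2}{2\theta^2}.
\]

(c) For every $\rho$ close enough to $1$, the problem is 1RSB for all $\alpha>\aK$ close enough to $\aK$.
\end{theorem}

\begin{proof}
(a) The first assertion is proved in App.~\ref{app:D}. Under~\eqref{eq:D} the infimum in~\eqref{eq:aK} is smaller than the limits of the ratio at both endpoints, so $\aK<\aAT$ and $Q$ is nonempty and compact. Moreover $\Lambda_{\aK}''(0)=\aK/\aAT-1<0$. So there is $\delta>0$ such that $\Lambda_\alpha''<0$ on $[0,\delta]$ for all $\alpha$ near $\aK$. Then $\Lambda_\alpha<0$ on $(0,\delta]$, and the support avoids this interval. Every limit of positive support points as $\alpha\downarrow\aK$ is a zero of $\Lambda_{\aK}$ in $[\delta,1)$, that is, a point of $Q$. The remaining claims follow from $\mu_\alpha\ne\delta_0$ and $\mu_\alpha\to\delta_0$.

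(b) For $\rho\ge0.98$ we have $y:=\pi/\theta\ge15.6$ and $\ell\ge1/y$. The load $\alpha_1=(y-1)^2/2=\omega^2/(2\theta^2)$ is at most $\aAT$, and
\[
(\alpha_1-1)\ell-\log(2e\alpha_1)\ge\frac y2-2-\frac1{2y}-2\log(y-1).
\]
The right side exceeds $0.4$ at $y=15.6$ and increases from there. By Lemma~\ref{lem:count}, applied to a load slightly below $\alpha_1$, we get $\alpha_*<\alpha_1$. The asymptotics are proved in App.~\ref{app:limit}.

(c) It is shown in App.~\ref{app:limit} that, for $\rho$ close to $1$, the set $Q$ is a single point and $\Lambda_{\aK}''<0$ there. For $\alpha$ near $\aK$ the function $\Lambda_\alpha$ is then strictly concave in a fixed neighborhood of this point, so it has at most one maximizer there. By (a), the support has exactly two points.
\end{proof}

In the 1RSB phase just above $\aK$ one has $\Lambda''<0$ at both atoms, so the solution is strictly stable.

\section{Infinitely many RSB steps at the SAT/UNSAT line}\label{sec:jam}

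Although the two regimes begin differently, in both the number of steps diverges at $\alpha_*$. The reason is that the nearest-point projection onto $K$ is discontinuous. That such a discontinuity destabilizes the RS solution of a perceptron was observed by Bouten~\cite{Bouten}. The bounds~\eqref{eq:sandwich} make it possible to use this mechanism for an arbitrary order parameter.

\begin{theorem}\label{thm:jam}
Let $\rho\in(-1,1)$. For every $q_0\in[0,1)$ there is $q_1<1$ such that $\supp\mu_\alpha$ meets $(q_0,q_1]$ for all $\alpha$ close enough to $\alpha_*$. Consequently, for every $k$, the support has more than $k$ points for all $\alpha$ close enough to $\alpha_*$.
\end{theorem}

\begin{proof}
The second claim follows by iterating the first. By Lemma~\ref{lem:f}(b) and $s\le0$, the minimizer satisfies
\begin{equation}\label{eq:Sbound}
s(\alpha)\ge-\alpha\ell/\lambda(0),\qquad \lambda(0)S(\mu_\alpha)\le\alpha\lambda(0)|U(\mu_\alpha)|\le\alpha_*\ell .
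\end{equation}
Hence $\lambda(0)\to0$ as $\alpha\uparrow\alpha_*$, and $q_M\to1$ because $\lambda(0)\ge1-q_M$.

If the first claim fails, there are $\alpha_j\to\alpha_*$ and support points $t_j\to1$ of $\mu_{\alpha_j}$ such that $x$ equals a constant $m_j$ on $[q_0,t_j)$. Let $\lambda_j,f_j$ be the functions associated with $\mu_{\alpha_j}$. We have $m_j(t_j-q_0)\le\lambda_j(0)$, so $m_j\le C\lambda_j(0)$. Put $\eta_j=\lambda_j(t_j)/\lambda_j(0)$. For fixed $t\in(q_0,1)$ and large $j$, \eqref{eq:Sbound} gives
\[
2\alpha_*\ell\ge\int_{q_0}^{t}\frac{\mathrm dq}{\eta_j+C(1-q)}-\lambda_j(0)\log\frac1{1-t}.
\]
If $\eta_j\to0$ along a subsequence, letting $j\to\infty$ and then $t\to1$ gives a contradiction. Thus $\eta_j\ge c$, and so $m_j\le C\lambda_j(t_j)$.

By~\eqref{eq:sandwich}, the functions $g_j=\lambda_j(t_j)f_j(t_j,\cdot)$ converge to $-d^2/2$ locally uniformly. In particular $m_jf_j(t_j,\cdot)$ is bounded on the unit disc. By Lemma~\ref{lem:f}(c), the density of $X_{t_j}$ is bounded below on the disc, uniformly in $j$. Since $t_j$ maximizes $\Lambda$, we have $\Lambda''(t_j)\le0$, that is,
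\[
\alpha_j\,\E|D^2g_j(X_{t_j})|^2\le1 .
\]
So $D^2g_j$ is bounded in $L^2$ of the disc, and the distributional Hessian of $d^2$ is square integrable there. But outside $K$ one has $d(h)=|h_2|\cos(\omega/2)-|h_1|\sin(\omega/2)$, so $\partial_1(d^2)$ jumps across the axis $h_1=0$. This is a contradiction.
\end{proof}

\section{Discussion and outlooks}\label{sec:end}

Two conclusions of~\cite{Pastore} hold for every $\rho$: replica symmetry breaks inside the SAT phase, and no bounded number of steps describes the approach to the SAT/UNSAT line. The location and the order of the transition, instead, depend on $\rho$. For nearly coincident points the problem goes from the RS phase to a stable 1RSB phase, and by Theorem~\ref{thm:jam} it must leave that phase before $\alpha_*$. In this limit $\aK/\alpha_*\to1$, so almost all of the SAT phase is replica symmetric.

Three questions remain open. For $3/4<\rho<0.95$ the transition is located by Theorem~\ref{thm:line}, but I have not proved that a single value of $\rho$ separates~\eqref{eq:C} from~\eqref{eq:D}. Near $\alpha_*$, Theorem~\ref{thm:jam} gives unboundedly many steps but not an interval in the support. Finally, the proofs use Gaussian patterns throughout, and I make no claim for patterns on the hypercube.

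\appendix

\section{Continuous RSB}\label{app:PDE}

\subsection{Parisi equation}\label{app:reg}

I start with three facts on $f_0$. Write $\epsilon=1-q$.

First, $\epsilon f_0+|h|^2/2$ equals $\epsilon\log\int_Ke^{(h\cdot y-|y|^2/2)/\epsilon}\dd y$ up to a constant, so it is strictly convex. Thus
\begin{equation}\label{eq:semi}
f_0(q,h+y)\ge f_0(q,h)+y\cdot\nabla f_0(q,h)-|y|^2/(2\epsilon),
\end{equation}
with equality only for $y=0$. Taking $y=\epsilon\nabla f_0$ and using $f_0\le0$ gives
\begin{equation}\label{eq:grad}
f_0+\tfrac\epsilon2|\nabla f_0|^2\le0 .
\end{equation}

Second, if $y\in\bar K$ is nearest to $h$, then $K$ contains the translate by $y$ of one of its two convex wedges. Integrating over the part of this translate within distance $\sqrt\epsilon$ of $y$ gives $f_0\ge-\frac12(1+d/\sqrt\epsilon)^2-C$. This proves the first inequality of~\eqref{eq:sandwich}.

Third, let $g=\gamma_\epsilon\star\one_E$ for a set $E$ of positive measure. The entries of $\epsilon^{j/2}D^jg/g$ are averages of Hermite polynomials of degree $j$ in $Z$, conditioned on an event of probability $g$. By the Gaussian tail bound,
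\begin{equation}\label{eq:Hermite}
|D^jg|\le C_j\,\epsilon^{-j/2}g\,(1+|\log g|)^{j/2},
\end{equation}
with $C_j$ independent of $E$.

\begin{proof}[Proof of Lemma~\ref{lem:f}(a) and (c)]
Let $\mu$ be finitely supported in $[0,\bar q]$ and let $g=e^{f_0(\bar q,\cdot)}$. The cascade representation of~\eqref{eq:CH}, recalled as (F1) in App.~\ref{app:soft}, gives
\[
f(q,h)=\E\log\int g(h+y)\,\nu(\mathrm dy)
\]
for a random probability measure $\nu$ whose mean is the law of $\sqrt{\bar q-q}\,Z$. Let $\langle\cdot\rangle$ denote the average over $\nu$ reweighted by $g(h+\cdot)$. The $k$th derivative of the logarithm is a polynomial in the $\langle D^jg/g\rangle$, and in each monomial the orders $j$ sum to $k$. By~\eqref{eq:Hermite} and H\"older's inequality, it is bounded by $C\langle(1+|\log g|)^{k/2}\rangle$. Since $|\log g|$ is a decreasing function of $g\le1$, removing the reweighting can only increase this average. As $|\log g(h)|\le C(1+|h|^2)$, the bounds on $D^kf$ follow.

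For a second measure $\tilde\mu$, subtract the two equations~\eqref{eq:PDE}. The Feynman--Kac formula gives
\begin{equation}\label{eq:FK}
(\tilde f-f)(q,h)=\frac12\,\E\int_q^{\bar q}(\tilde x-x)(t)\,|\nabla f(t,\hat X_t)|^2\dd t,
\end{equation}
where $\hat X$ starts from $h$ at time $q$ and has drift $\tilde x(\nabla f+\nabla\tilde f)/2$. This drift grows at most linearly, so $|\tilde f-f|\le C(1+|h|^2)\|\tilde x-x\|_{L^1}$. Hence $f$ extends continuously to all $\mu$ on $[0,\bar q]$. The uniform bounds give locally uniform convergence of all spatial derivatives, so the bounds, \eqref{eq:FK} and the time-integrated form of~\eqref{eq:PDE} persist. The drift of $X$ is locally Lipschitz with linear growth, uniformly in $\mu$. By Gr\"onwall's lemma $X_q$ is continuous in probability in $(\mu,q)$ and has uniformly bounded moments. This proves (a).

By~\eqref{eq:PDE} and It\^o's formula, the Girsanov density of the path $(X_t)_{t\le q}$ with respect to Wiener measure is
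\[
\exp\int_0^qx(t)\dd f(t,B_t)=\exp\Big[x(q^-)f(q,B_q)-\int_{[0,q)}f(t,B_t)\,\mu(\mathrm dt)\Big].
\]
Since $f\le0$ and $f_0(0,0)=\log\psi$, this proves (c).
\end{proof}

\subsection{Comparison of two order parameters}

The following computation uses a martingale form of the control problem associated with~\eqref{eq:PDE}. Reformulations of this type appear in~\cite{MourratU,MZ,OAI2}.

Let $\mu,\tilde\mu\in\mathcal M$, and choose $T<1$ larger than $q$ and than both supports. Start the diffusion $X$ of $\mu$ from $h$ at time $q$. Put $M_t=\nabla f(t,X_t)$, so that $\mathrm dM=H\dd B$, and define
\[
\tilde M_t=\frac{\lambda(q)}{\tilde\lambda(q)}M_q+\int_q^t\frac{\lambda}{\tilde\lambda}H\dd B,\qquad \mathrm d\tilde X=\tilde x\tilde M\dd t+\mathrm dB,\qquad\tilde X_q=h .
\]
The processes $X+\lambda M$ and $\tilde X+\tilde\lambda\tilde M$ have the same initial value and the same differential $(I+\lambda H)\dd B$. So $\tilde X_T-X_T=(1-T)(M_T-\tilde M_T)$, and~\eqref{eq:semi} gives
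\[
\E\big[f_0(T,\tilde X_T)+\tfrac{1-T}2|\tilde M_T|^2\big]\ge\E\big[f_0(T,X_T)+\tfrac{1-T}2|M_T|^2\big]=:\mathcal E .
\]
The inequality is strict unless $\tilde M_T=M_T$ almost surely. By~\eqref{eq:grad}, $\mathcal E\le0$.

It\^o's formula and completion of the square give
\[
\tilde f(q,h)\ge\E f_0(T,\tilde X_T)-\frac12\int_q^T\tilde x\,\E|\tilde M|^2\dd t,
\]
and the same relation without tildes is an equality. Integrating by parts with $x=-\lambda'$ and $\tilde x=-\tilde\lambda'$, we obtain
\begin{align}
f(q,h)&=\mathcal E-\frac12\lambda(q)|M_q|^2-\frac12\int_q^T\lambda\,\E|H|^2\dd t,\label{eq:cmp1}\\
\tilde f(q,h)&\ge\mathcal E-\frac12\frac{\lambda(q)^2}{\tilde\lambda(q)}|M_q|^2-\frac12\int_q^T\frac{\lambda^2}{\tilde\lambda}\,\E|H|^2\dd t.\label{eq:cmp2}
\end{align}

\begin{proof}[Proof of Lemma~\ref{lem:f}(b)]
The first inequality was proved above. For the second, take $\mu=\delta_0$ in~\eqref{eq:cmp1}--\eqref{eq:cmp2}. The ratio $\tilde\lambda(t)/(1-t)$ is the average of $\tilde x$ on $[t,1]$, so it is nondecreasing. Thus $\lambda/\tilde\lambda\le\kappa:=(1-q)/\tilde\lambda(q)$ on $[q,1)$, and $\kappa\ge1$. It follows that $\tilde f\ge\mathcal E+\kappa(f_0-\mathcal E)\ge\kappa f_0$ at $(q,h)$.

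For the third inequality it suffices to treat finitely supported $\mu$. Let $f^u$ be defined by~\eqref{eq:CH} with terminal condition $u$. I claim that for $b>0$,
\begin{equation}\label{eq:softupper}
u\le-\frac{d^2}{2b}\quad\Longrightarrow\quad f^u(q,\cdot)\le-\frac{\gamma_{1-q}\star d^2}{2(b+\lambda(q))}.
\end{equation}
The dual form of Talagrand's transport inequality~\cite{BG} states that
\[
m^{-1}\log\E e^{mg(\sqrt tZ)}\le\E\sup_y\big[g(\sqrt tZ+y)-|y|^2/(2mt)\big].
\]
Moreover $d(z+y)^2/b+|y|^2/(mt)\ge d(z)^2/(b+mt)$, because $d$ is $1$-Lipschitz. So~\eqref{eq:softupper} follows by induction over the steps~\eqref{eq:CH}; a step with $m=0$ is immediate. Take $u=\log\one_K$ and let $b\to0$.
\end{proof}

By~\eqref{eq:sandwich}, $f(q,rh)/r^2\to-d(h)^2/(2\lambda(q))$ as $r\to\infty$, so $f(q,\cdot)$ is not a polynomial of degree at most two. Since $X_q$ has a positive density,
\begin{equation}\label{eq:nondeg}
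\E|H|^2>0\quad\text{and}\quad\E|D^3f|^2>0\qquad\text{for }0<q<1 .
\end{equation}

\subsection{The minimizer}

\begin{proof}[Proof of Proposition~\ref{prop:min}]
\emph{Necessity.} This part follows the SK case~\cite{AC}. By~\eqref{eq:FK} and the definition of $S$, the derivative of $\mathcal P_\alpha$ at $\mu$ in the direction $\tilde\mu-\mu$ is
\[
\frac12\int(\tilde x-x)\Lambda'\dd q=-\frac12\int\Lambda\dd(\tilde\mu-\mu).
\]
So a minimizer is supported on the maximizers of $\Lambda$. The same holds, with maximizers in $[0,\bar q]$, for a minimizer among measures on $[0,\bar q]$. Suppose that a global minimizer has $q_m:=\min\supp\mu>0$. Then $\Lambda'(0)=\Lambda'(q_m)=0$, and $\Lambda'''=A_1>0$ on $(0,q_m)$ by~\eqref{eq:nondeg}. Hence $\Lambda'<0$ there and $\Lambda(q_m)<\Lambda(0)$, a contradiction. So $0\in\supp\mu$, and~\eqref{eq:opt} follows.

\emph{Sufficiency and uniqueness.} Let $\mu$ satisfy~\eqref{eq:opt}, let $\tilde\mu\ne\mu$, and put $\phi=\lambda^2/\tilde\lambda-\lambda$. Apply~\eqref{eq:cmp1}--\eqref{eq:cmp2} at $(0,0)$, where $M_0=0$. The inequality is strict, since $\E|\tilde M_T-M_T|^2=\int_0^T(\lambda/\tilde\lambda-1)^2\,\E|H|^2\dd t>0$. As $S(\tilde\mu)-S(\mu)=\frac12\int\phi\lambda^{-2}$, we get
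\[
\mathcal P_\alpha(\tilde\mu)-\mathcal P_\alpha(\mu)>-\frac12\int_0^1\phi\,\Lambda''\dd q=-\frac12\int_{(0,1)}\Lambda\dd\phi' .
\]
Here $\phi'$ has bounded variation. There are no boundary terms, because $\Lambda(0)=\Lambda'(0)=0$ and $\phi$ vanishes near $1$. On $\supp\mu$ we have $\Lambda=0$. On an interval disjoint from $\supp\mu$, $\lambda$ is affine and $\tilde\lambda$ is concave. The map $(y,z)\mapsto y^2/z$ is convex and decreasing in $z>0$, so $\phi$ is convex on such an interval. Since $\Lambda\le0$, the right side is nonnegative.

\emph{Existence.} Fix $\alpha'<\alpha''<\alpha_*$. For $\alpha\le\alpha'$ and $\bar q<1$, let $\mu$ minimize $\mathcal P_\alpha$ among the measures on $[0,\bar q]$; it exists by compactness. I claim that $q_M$ is bounded away from $1$, uniformly in $\alpha$ and $\bar q$. Suppose instead that $q_M\to1$ along a sequence.

From $S+\alpha U\le0$ and $S+\alpha''U\ge s(\alpha'')$ we get $|U|\le C$, hence $\lambda(0)\ge c$ by Lemma~\ref{lem:f}(b). Put $F=f_0(q_M,X_{q_M})$. Since $\Lambda'(q_M)\ge0$, \eqref{eq:grad} gives
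\begin{equation}\label{eq:Flower}
\frac{q_M}{1-q_M}\le\int_0^{q_M}\frac{\mathrm dq}{\lambda^2}\le\alpha\,\E|M_{q_M}|^2\le\frac{2\alpha\,\E|F|}{1-q_M}.
\end{equation}
By It\^o's formula and $f\le0$,
\[
\frac12\int_0^{q_M}x\,\E|M|^2\dd q=\E F-U\le C,\qquad \E F^2\le U^2+\int_0^{q_M}\E|M|^2\dd q .
\]
Both $x$ and $\E|M|^2$ are nondecreasing, and $\int_0^{q_M}x\ge c/2$ eventually. Chebyshev's integral inequality therefore gives $\E F^2\le C$. Since $x^2\le x$, the first bound also shows that the law of $X_{q_M}$ has bounded relative entropy with respect to $\gamma_{q_M}$.

As $q\to1$, $f_0(q,\cdot)$ tends to $0$ on $K$ and to $-\infty$ off $\bar K$. So for each $\eta>0$ the set $\{\eta\le|f_0(q_M,\cdot)|\le1/\eta\}$ has vanishing $\gamma_{q_M}$-measure. By the entropy bound, $X_{q_M}$ falls in it with vanishing probability. Hence $\limsup\E|F|\le C\eta$ for every $\eta$, contradicting~\eqref{eq:Flower}.

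The constrained minimum thus does not depend on $\bar q$ once $\bar q$ is close to $1$, and it is a global minimum. Continuity in $\alpha$ follows from uniqueness and the uniform bound on $q_M$.
\end{proof}

\section{Quenched volume}\label{app:volume}

\subsection{Soft constraints}\label{app:soft}

In this subsection the $G_i$ have any fixed number $k$ of rows, and $u\in C_b^\infty(\R^k)$. Put
\[
V^u=\int\exp\sum_{i\le p}u(G_iW)\,\sigma_n(\mathrm dW),\qquad U^u(\mu)=f^u(0,0).
\]
Here $f^u$ has bounded derivatives up to time $1$, so~\eqref{eq:FK} extends $U^u$ continuously to all probability measures on $[0,1]$. Its first variation is $\frac12\int(\tilde x-x)\E|\nabla f^u|^2$, and $\E|\nabla f^u|^2$ is nonnegative and nondecreasing in $q$. Integrating by parts along the segment from $\mu$ to $\tilde\mu$ gives
\begin{equation}\label{eq:mono}
\tilde\lambda\le\lambda\quad\Longrightarrow\quad U^u(\tilde\mu)\le U^u(\mu).
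\end{equation}

\begin{proposition}\label{prop:soft}
$n^{-1}\E\log V^u\to\inf_{\mathcal M}(S+\alpha U^u)$, and deviations of $n^{-1}\log V^u$ of any fixed size have exponentially small probability.
\end{proposition}

For $k=1$ this formula is the theorem of~\cite{OAI1}. The upper bound below follows that paper, which adapts the contact point argument of Mourrat~\cite{Mourrat}. The lower bound uses the scheme of~\cite{ASS}, with the cavity step performed by slicing the sphere. The deviation bound is the bounded differences inequality. I use three standard facts, for which see~\cite[Chs.~1--4]{Panchenko} and~\cite[Sec.~2]{OAI1}. Brackets denote Gibbs averages, and $R_{12}=W^1\cdot W^2$.

\begin{itemize}
\item[(F1)] Let $(w_\tau)_{\tau\in\mathbb N^L}$ be a Ruelle cascade with parameters $0<m_1<\dots<m_L<1$. Put i.i.d.\ marks on the non-root vertices, and let $Y_\tau$ be a fixed function of the marks on the path to $\tau$. Then $\E\log\sum w_\tau e^{Y_\tau}$ is computed by the recursion $Y\mapsto m_j^{-1}\log\E_je^{m_jY}$, $j=L,\dots,1$, whenever this is finite; $\E_j$ integrates the mark at depth $j$. The variance of the logarithm is bounded in terms of the $m_j$ alone. For two leaves sampled from the reweighted cascade, the event $E_j$ that they share their ancestor at depth $j$ has averaged probability $1-m_j$.
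\item[(F2)] Suppose that the overlap arrays of random probability measures on unit spheres converge in law to an array satisfying the Ghirlanda--Guerra (GG) identities. Then the limit law $\mu$ of $R_{12}$ lives on $[0,1]$, and the off-diagonal array is a limit of cascade arrays. Consequently $\E\log\langle e^{u(GW)}\rangle\to U^u(\mu)$ for an independent Gaussian matrix $G$. This last step is a polynomial approximation of the logarithm, and does not depend on $k$.
\item[(F3)] Add to a Hamiltonian the perturbation $n^{1/3}\sum_{r\ge1}2^{-r}\varepsilon_rg_r(W)$, where the $g_r$ are independent centered Gaussian fields with covariance $R_{12}^r$ and $\varepsilon_r\in[0,3]$. If $\varepsilon_r\in[1,2]$ and $\E\langle|g_r-\E\langle g_r\rangle|\rangle=o(n^{1/3})$ for each $r$, the GG identities hold in the limit. If the log-partition function has variance $O(n)$, this estimate holds on average over $\varepsilon$ uniform in $[1,2]^{\mathbb N}$.
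\end{itemize}

Adding this perturbation and replacing $p$ by a Poisson variable of mean $\alpha n$ changes $\E\log V^u$ by $o(n)$.

\begin{proof}[Proof of the upper bound]
By continuity it suffices to consider $\mu$ with atoms $0=q_0<q_1<\dots<q_L<1$, $L\ge1$. Let $x=m_j$ on $[q_{j-1},q_j)$ and $m_{L+1}=1$. Put $\lambda_j=\lambda(q_j)$ and $c_j=\lambda_j+m_jq_j$, so that $\lambda(q)=c_j-m_jq$ on $[q_{j-1},q_j]$.

Attach standard Gaussian vectors of $\R^n$ to the vertices of the cascade. For $y\in\R_+^L$, let $z_\tau$ be their sum along the path to $\tau$, with coefficient $\sqrt{y_j}$ at depth $j$. Let $\mathcal H_{t,\varepsilon}$ be the perturbed Hamiltonian with a Poisson number of constraints of mean $nt$, and put
\[
F_n(t,y,\varepsilon)=\frac1n\,\E\log\sum_\tau w_\tau\int e^{\mathcal H_{t,\varepsilon}(W)+\sqrt n\,z_\tau\cdot W}\sigma_n(\mathrm dW).
\]
For $t\le\alpha$ the logarithm has variance $O(n)$. Indeed, (F1) applies conditionally on $\mathcal H_{t,\varepsilon}$, and the conditional mean is handled by the Poisson and Gaussian Poincar\'e inequalities.

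\emph{The value at $t=0$.} I claim that, uniformly in $y$ and $\varepsilon$,
\begin{equation}\label{eq:init}
F_n(0,y,\varepsilon)\le S(\mu)+\tfrac12\textstyle\sum_jc_jy_j+o(1)(1+|y|).
\end{equation}
Put $D_j=1/\lambda_0+\sum_{i\le j}m_iy_i$ and $b=D_L\ge1$. Let $g$ be standard Gaussian in $\R^n$. The spherical average of $e^{z\cdot W}$ increases with the radius, so comparison with $\E e^{z\cdot g/\sqrt b}$ gives
\[
\log\int e^{\sqrt nz\cdot W}\mathrm d\sigma_n\le\frac{|z|^2}{2b}-\log\PP(|g|^2\ge nb)\le\frac{|z|^2}{2b}+\frac n2(b-1-\log b)+C\log(nb).
\]
By (F1), $\E\log\sum w_\tau e^{|z_\tau|^2/(2b)}=\frac n2\sum_jm_j^{-1}\log(D_j/D_{j-1})$. Also $2S(\mu)=\log\lambda_L+\sum_jm_j^{-1}\log(\lambda_{j-1}/\lambda_j)$. With $\beta_j=1/m_j-1/m_{j+1}>0$, the difference $2F_n(0,y,\varepsilon)-2S(\mu)$ is therefore, up to the error in~\eqref{eq:init}, at most
\[
b-1+\sum_{j=1}^L\beta_j\log(\lambda_jD_j)\le b-1+\sum_{j=1}^L\beta_j(\lambda_jD_j-1)=\sum_{j=1}^Lc_jy_j .
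\]
The equality uses $c_1=\lambda_0$ and $1+\sum_{j\ge i}\beta_j\lambda_j=c_i/m_i$, which follows by downward induction from $c_{i+1}=\lambda_i+m_{i+1}q_i$. This proves~\eqref{eq:init}.

\emph{The contact point.} Fix $\delta>0$ and maximize
\[
F_n(t,y,\varepsilon)-\tfrac12\sum_jc_jy_j-t\,[U^u(\mu)+\delta]-5n^{-1/3}\sum_r4^{-r}(\varepsilon_r-1)^2
\]
over $[0,\alpha]\times\R_+^L\times[0,3]^{\mathbb N}$. Increasing $q_L$ lowers every $c_j$. So~\eqref{eq:init} for such a modified measure, together with $|\partial_tF_n|\le\|u\|_\infty$, shows that for large $n$ a maximizer exists, with $y$ bounded uniformly in $n$.

Gaussian integration by parts gives $0\le\partial_{\varepsilon_r}F_n\le2\varepsilon_r4^{-r}n^{-1/3}$. Hence $\varepsilon_r\in[1,5/4]$ at the maximizer. There, varying only $\varepsilon_r$, maximality gives
\[
nF_n(\varepsilon_r+\eta)-nF_n(\varepsilon_r)-\eta\,n\partial_{\varepsilon_r}F_n\le5n^{2/3}\eta^2\qquad(|\eta|\le1).
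\]
Letting $\eta\to0$ shows $\E\langle(g_r-\langle g_r\rangle)^2\rangle\le C_r$. The log-partition function is convex in $\varepsilon_r$, with derivative $n^{1/3}2^{-r}\langle g_r\rangle$. Bounding this derivative by difference quotients gives
\[
n^{1/3}\,\E|\langle g_r\rangle-\E\langle g_r\rangle|\le C_r(\sqrt n/\eta+n^{2/3}\eta).
\]
With $\eta=n^{-1/12}$ we obtain $\E\langle|g_r-\E\langle g_r\rangle|\rangle=O(n^{1/4})$, so (F3) applies at the maximizers.

Suppose that $t>0$ at the maximizer along a subsequence, on which we may assume that the overlap array converges. Let $\tilde\mu$ be the limit law of $R_{12}$. The right derivative in $y_j$ and the left derivative in $t$ give
\[
1-\E\langle R_{12}\one_{E_j}\rangle\le c_j,\qquad \E\log\langle e^{u(GW)}\rangle\ge U^u(\mu)+\delta .
\]
Now $\tilde\lambda(q)=1-\lim\E\langle\max(R_{12},q)\rangle$, and $\max(R_{12},q)\ge R_{12}\one_{E_j}+q\one_{E_j^c}$. By (F1), $\tilde\lambda(q)\le c_j-m_jq$ for every $j$. Also $\tilde\lambda(q)\le1-q$, so $\tilde\lambda\le\lambda$. But (F2) gives $U^u(\tilde\mu)\ge U^u(\mu)+\delta$, contradicting~\eqref{eq:mono}.

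So $t=0$ for large $n$, and the maximum is at most $S(\mu)+o(1)$ by~\eqref{eq:init}. Evaluating at $t=\alpha$, $y=0$, $\varepsilon_r\equiv1$ and letting $\delta\to0$ proves the upper bound.
\end{proof}

\begin{proof}[Proof of the lower bound]
Let $\varphi_n(\varepsilon)=nF_n(\alpha,0,\varepsilon)$. Consider the intermediate system in $\R^{n+1}$, with a Poisson number of constraints of mean $\alpha n$ and perturbation strength $n^{1/3}$. Let $\hat\varphi_n$ be its expected log-partition function and $\langle\cdot\rangle$ its Gibbs average. Uniformly in $\varepsilon$,
\begin{equation}\label{eq:inc1}
\varphi_{n+1}-\hat\varphi_n=\E\log\Big\langle\exp\sum_{i\le p'}u(G_iW)\Big\rangle+o(1),
\end{equation}
where $p'$ is Poisson of mean $\alpha$ and the $G_i$ are new.

Let $g$ be an independent standard Gaussian vector in $\R^{n+1}$. The restriction of the intermediate system to the unit sphere of $g^\perp$ is distributed as the system in $\R^n$. So $\varphi_n-\hat\varphi_n=\E\log\mathcal R(g)$, where $\mathcal R(g)$ is the average over that sphere of the Gibbs density with respect to $\sigma_{n+1}$.

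Sample $W$ uniformly from that sphere, and reweight the law of $(g,W)$ by $\varrho(g)=|g|^{-1}/\E|g|^{-1}$. The resulting law is rotation invariant, and under it $|g|^2$ is chi-square with $n$ degrees of freedom. It therefore coincides with the law in which $W$ is uniform and $g$ is standard Gaussian in $W^\perp$. For $b>0$ let $g'=(g+\sqrt b\,g'')/\sqrt{1+b}$, with $g''$ independent standard Gaussian. Under the reweighted law and given $W$, the vector $g'$ has density $e^{u_b(g'\cdot W)}$ with respect to the standard Gaussian law, where
\[
u_b(y)=\tfrac12\log(1+1/b)-y^2/(2b).
\]
Hence, given the intermediate system, $\E[\varrho(g)\mathcal R(g)\mid g']=\langle e^{u_b(g'\cdot W)}\rangle$. Since $\E\log\varrho\to0$, Jensen's inequality gives
\begin{equation}\label{eq:inc2}
\hat\varphi_n-\varphi_n\ge-\E\log\langle e^{u_b(g'\cdot W)}\rangle-o(1).
\end{equation}

Fact (F2) extends to $u_b$. Indeed, by Jensen's inequality, replacing $e^{u_b}$ by $e^{u_b}+\delta$ changes the expected logarithm by at most $\E\log(1+\delta e^{-u_b(N)})$, for any Gibbs measure or cascade. The Parisi equation with terminal condition $u_b$ has a quadratic solution, with leading term $-h^2/[2(b+\lambda)]$, and
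\[
-U^{u_b}(\mu)=\frac12\int_0^1\Big[\frac1{b+\lambda}-\frac1{b+1-q}\Big]\mathrm dq\ \uparrow\ S(\mu)\qquad(b\downarrow0).
\]

Take any subsequence and parameters $\varepsilon^{(n)}$ along which the overlap array converges and the GG identities hold, with limit law $\mu$. Since $U$ is additive over independent blocks of variables, \eqref{eq:inc1}, \eqref{eq:inc2} and (F2) give
\[
\liminf(\varphi_{n+1}-\varphi_n)\ge S(\mu)+\alpha U^u(\mu)\ge I:=\inf_{\mathcal M}(S+\alpha U^u).
\]
For the last inequality, push $\mu$ forward by $q\mapsto\min(q,\bar q)$, which does not increase $S$, and let $\bar q\to1$.

The increments are bounded below, uniformly in $\varepsilon$. If their averages over $\varepsilon\in[1,2]^{\mathbb N}$ were below $I-2\delta$ along a subsequence, they would be below $I-\delta$ on sets of $\varepsilon$ of measure at least $c$. By (F3) we could choose $\varepsilon^{(n)}$ in these sets so that the GG identities hold in the limit, a contradiction. Summing the averaged increments over $n$ finishes the proof.
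\end{proof}

\subsection{Hard constraints}

The passage to hard constraints rests on an estimate for the addition of one constraint, a strategy that goes back to Talagrand~\cite{Talagrand}; see also~\cite{NS}.

\begin{lemma}\label{lem:add}
For every $A>0$ there is $C$ such that, for large $n$ and every probability measure $\nu\le e^{An}\sigma_n$, the variable $Y=\min\{An,-\log\nu(GW\in K)\}$ satisfies $\E Y^2\le C$.
\end{lemma}

\begin{proof}
Let $\nu'\le\nu$ have mass at least $1/2$. Choose a closed ball $\mathbb B(z,r)\subset\R^n$ with $r\le1$ that maximizes $\nu'(\mathbb B(z,r))/r^{n/2}$. The unit ball gives at least $1/2$, while $\nu'(\mathbb B(z,r))\le e^{An}(Cr)^{n-1}$. So a maximizer exists, with $r\ge r_0(A)>0$ and $|z|\le2$. Let $\pi$ be the normalized restriction of $\nu'$ to this ball. By maximality, every ball of radius $r'\le r$ has $\pi$-measure at most $(r'/r)^{n/2}$.

In particular $\pi(|W-z|\le r/2)\le2^{-n/2}$. Let $\pi'$ be $\pi$ conditioned on $|W-z|>r/2$, and put $e(W)=(W-z)/|W-z|$. For a unit vector $e$, the part of $\mathbb B(z,r)$ where $(W-z)\cdot e\ge tr$ lies in a ball of radius $r\sqrt{1-t^2}$. So for two samples from $\pi'$, the overlap $O=e(W^1)\cdot e(W^2)$ satisfies
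\begin{equation}\label{eq:spread}
\PP(|O|\ge t)\le4e^{-nt^2/16}.
\end{equation}

Let $1\le L\le n^{1/5}$, and let $\mathcal D$ be the disc of radius $1$ centered at $(C_1L,0)$. Choose $C_1$ so large that $t\mathcal D$ is at distance more than $2L$ from $K^c$ for all $t\in[r_0/2,1]$. Then $\beta=\PP(Z\in\mathcal D)\ge e^{-CL^2}$. Two standard Gaussian vectors with correlation $O$ both fall in $\mathcal D$ with probability at most $\beta^2e^{C|O|L^2}$. For $|O|\le1/2$ this follows from their joint density, and otherwise from the lower bound on $\beta$. By~\eqref{eq:spread}, the variable $\Xi(G)=\pi'(Ge(W)\in\mathcal D)$ has mean $\beta$ and second moment at most $C\beta^2$. Hence $\PP(\Xi\ge\beta/2)\ge c$.

By Gaussian concentration, with probability at least $1-Ce^{-cL^2}$ we have $|Gz|\le L$ and $|G-G'|\le L$ for some $G'$ with $\Xi(G')\ge\beta/2$. On this event $|GW-G'(W-z)|\le2L$ throughout the ball, so $\pi(GW\in K)\ge\beta/4$.

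Start from $\nu'=\nu$, remove the chosen ball, and repeat until less than half of the mass remains. Each step removes mass at least $r_0^{n/2}/2$, so the procedure ends. By Markov's inequality, with probability at least $1-4Ce^{-cL^2}$ the pieces on which the above event fails have total mass at most $1/4$. Then $\nu(GW\in K)\ge\beta/16$. Thus $\PP(Y>CL^2)\le Ce^{-cL^2}$ for $1\le L\le n^{1/5}$. Together with $Y\le An$ this proves the lemma.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:formula}]
Put $\log_Av=\max(\log v,-An)$, and consider a system whose constraints have weights in $[0,1]$. If its volume is below $e^{-An}$, adding a constraint does not change $\log_A$. Otherwise its Gibbs measure $\nu$ satisfies the hypothesis of Lemma~\ref{lem:add}, and a hard constraint lowers $\log_A$ by at most $Y$. Hence $\E\log_AV$ is Lipschitz in $p$, uniformly in $n$, and $\operatorname{Var}\log_AV\le Cn$ by the Efron--Stein inequality.

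Take $u\in C_b^\infty$ with $\one_K\le e^u\le1$. Replacing one factor $\one_K$ by $e^u$ raises $\log_A$ by at most $Y\one_{Y>L}+e^L\int(e^u-\one_K)(GW)\dd\nu$, for any fixed $L<An$. Doing this $p$ times gives
\[
0\le\E\log_AV^u-\E\log_AV\le p\,\big[C/L+e^L\,\E(e^u-\one_K)(Z)\big].
\]
Let $e^u\to\one_K$ almost everywhere. Then $U^u\ge U$, and $U^u(\mu)\to U(\mu)$ for finitely supported $\mu$ by dominated convergence. So $\inf(S+\alpha U^u)\to s(\alpha)$. By Proposition~\ref{prop:soft},
\[
n^{-1}\log_AV\to\max\{s(\alpha),-A\}
\]
in probability. For every $A$ the limit is continuous in $\alpha\ge0$ and vanishes at $0$. Lemma~\ref{lem:count} now gives $\alpha_*<\infty$, and all claims but the last follow. Moreover $s(\alpha_*)=-\infty$.

Let $\alpha>\alpha_*$, and take a sequence of finitely supported $\mu$ with $\mathcal P_{\alpha_*}(\mu)\to-\infty$. By Lemma~\ref{lem:f}(b), $\lambda(0)\to0$ and $\lambda(0)S(\mu)\le\alpha_*\ell$. For every $\eta>0$ there is then a fixed $q<1$ such that
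\begin{equation}\label{eq:goodq}
(1-q)/\lambda(q)\le\eta/\lambda(0)
\end{equation}
along a subsequence, since otherwise Fatou's lemma would give $\lambda(0)S(\mu)\to\infty$.

Choose $\delta>0$ so that $\kappa=(1-\delta)/(1+\delta)^2>\alpha_*/\alpha$. Put $b=\delta\lambda(q)$ and $u=-d^2/(2b)$. Since $\gamma_{1-q}\star d^2\ge(1-\delta)d^2-C_\delta(1-q)$, the bounds~\eqref{eq:sandwich}, \eqref{eq:softupper} and~\eqref{eq:goodq} give
\[
f^u(q,\cdot)\le\kappa f(q,\cdot)+C_\delta\eta/\lambda(0).
\]
By Jensen's inequality, the steps~\eqref{eq:CH} preserve this relation down to time $0$. Using $S\le-\alpha_*U$ and $U\le-c/\lambda(0)$, we get for small $\eta$
\[
S+\alpha U^u\le(\alpha\kappa-\alpha_*)U+\alpha C_\delta\eta/\lambda(0)\le-c/\lambda(0).
\]
Approximating $u$ from above in Proposition~\ref{prop:soft} shows that $n^{-1}\log V^u\le1-c/\lambda(0)$ with high probability.

On the other hand, the matrix obtained by stacking the $G_i$ has operator norm $O(\sqrt n)$ with high probability. If a solution exists, integrating over the cap of radius $\sqrt b$ around it gives $n^{-1}\log V^u\ge\frac12\log b-C$. By~\eqref{eq:goodq}, $b\ge c\lambda(0)$. The two bounds are incompatible once $\lambda(0)$ is small.
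\end{proof}

\section{RS stability at finite overlap}

Let $Z,Z'$ be standard Gaussian vectors with correlation $r$, and put $\Pi(r)=\PP(Z,Z'\in K)/\psi^2$. Then
\begin{equation}\label{eq:Pi}
\Pi(r)=1+\frac{\arcsin^2r-\arcsin^2(\rho r)}{\omega^2}.
\end{equation}
This is a classical orthant integral (cf.~\cite{Cheng}). To check it, return to the original gap variables $(h,\bar h)$ and $(h',\bar h')$, in which $\one_K=[1+\sgn(h\bar h)]/2$. Given $h=h'=0$, the other two variables have correlation $r$. Given $h=\bar h'=0$, they have correlation $-\rho r$. Gaussian differentiation in $r$ and the arcsine formula for the mean product of two signs give
\[
\psi^2\Pi'(r)=\frac2{\pi^2}\Big[\frac{\arcsin r}{\sqrt{1-r^2}}-\frac{\rho\arcsin(\rho r)}{\sqrt{1-\rho^2r^2}}\Big],
\]
and $\Pi(0)=1$.

\subsection{Condition (C) for \texorpdfstring{$\rho\le3/4$}{rho at most 3/4}}\label{app:C}

In this range $\rho^2\le\frac12+a^2$. For $\rho<0$ this follows from $|\rho|=\cos\omega\le a$. For $0\le\rho\le3/4$ we have $\omega<5\pi/6$, so $\omega^2<7$ and $a^2>1/16$. Compare the series
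\begin{align*}
\Pi(r)&=1+a^2\sum_{k\ge1}\frac{r^{2k}}k\prod_{j=1}^{k-1}\frac{2j}{2j+1}\,\frac{1-\rho^{2j+2}}{1-\rho^{2j}},\\
(1-r^2)^{-a^2}&=1+a^2\sum_{k\ge1}\frac{r^{2k}}k\prod_{j=1}^{k-1}\Big(1+\frac{a^2}j\Big).
\end{align*}
We have $\frac{1-\rho^{2j+2}}{1-\rho^{2j}}\le1+\frac{\rho^2}j<(1+\frac1{2j})(1+\frac{a^2}j)$. So from order $r^4$ on, each coefficient of the first series is strictly smaller than that of the second. As $\Pi$ is bounded, there is $c>0$ with
\begin{equation}\label{eq:slack}
\Pi(r)\,e^{cr^4}\le(1-r^2)^{-a^2}\qquad(|r|<1).
\end{equation}

I use the factor $e^{cr^4}$ to obtain a strict inequality in~\eqref{eq:C}. Choose a smooth, even, positive, nonconstant function $w$ on $\R$, with $w-1$ compactly supported, $\E w(N)=\E N^2w(N)=1$ and $\operatorname{Var}w(N)\le c$. The Hermite expansion of $w-1$ starts at degree four or higher. Hence $1\le\E w(N)w(N')\le e^{cr^4}$ when $N,N'$ have correlation $r$.

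Let $\tilde V$ be the volume for the weight $\one_K(h)w(y)$ on $\R^3$, at load $\alpha=1/(2a^2)$. Its mean is $\psi^p$. The overlap of two uniform unit vectors has density at most $C\sqrt n(1-r^2)^{(n-3)/2}$. By~\eqref{eq:slack} and the boundedness of $\Pi$, we get $\E\tilde V^2\le C\sqrt n\,\psi^{2p}$. So $\tilde V\ge\psi^p/2$ with probability at least $c/\sqrt n$. By the exponential concentration in Proposition~\ref{prop:soft}, every $u\in C_b^\infty(\R^3)$ with $e^u\ge\one_Kw$ satisfies $S+\alpha U^u\ge\alpha\log\psi$ on $\mathcal M$.

Take $\mu=m\delta_0+(1-m)\delta_q$ and let $e^u\to\one_Kw$. Put $P^w_q=\E[w(\sqrt qN+\sqrt{1-q}\,N'')\mid N]$, with $N,N'',Z$ independent. For $0<m\le1$ we obtain
\[
\frac1{2m}\log\frac{1-q+mq}{1-q}+\frac12\log(1-q)+\frac\alpha m\log\E(P_qP^w_q)^m\ge\alpha\log\psi .
\]
Equality holds at $m=1$, so the derivative of the left side there is nonpositive:
\[
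\alpha\big(\Psi(q)+\E[P^w_q\log P^w_q]\big)\le J(q)/2 .
\]
The variable $P^w_q$ has mean one and is not constant, so $\E[P^w_q\log P^w_q]>0$. This proves~\eqref{eq:C}.\qed

\subsection{Condition (D) for \texorpdfstring{$\rho\ge0.95$}{rho at least 0.95}}\label{app:D}

We have $\Psi(q)=\ell-\psi^{-1}\E[-P_q\log P_q]$. Write the original gap variables as $h=\sqrt q\,z+\sqrt{1-q}\,z'$ and $\bar h=\sqrt q\,\bar z+\sqrt{1-q}\,\bar z'$, where the pairs $(z,\bar z)$ and $(z',\bar z')$ are independent and each has correlation $\rho$. Then $P_q=P_++P_-$, where $P_\pm$ is the probability, given $(z,\bar z)$, that both $h$ and $\bar h$ have sign $\pm$.

Let $t=\sqrt{(1-q)/q}$ and let $\Phi$ be the normal distribution function. Since $\rho\ge0$, Slepian's inequality gives $P_+\ge\Phi(z/t)\Phi(\bar z/t)$. By subadditivity of $-y\log y$ and by symmetry,
\[
\E[-P_q\log P_q]\le4\,\E\big[-\one_{h>0,\,\bar h>0}\log\Phi(z/t)\big].
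\]
Given $(z,z')$ with $h>0$, the probability that $\bar h>0$ is $\Phi(h\cot\theta)\le\frac12+h/(\theta\sqrt{2\pi})$. Substitute $z=ty$, so that $h=\sqrt{1-q}\,(y+z')$, and bound the density of $z$ by $1/\sqrt{2\pi}$. This gives
\[
\E[-P_q\log P_q]\le\sqrt{\frac2\pi}\,t\,I_1+\frac{2t^2}{\pi\theta}\,I_2,
\]
where $I_1=-\int\Phi\log\Phi\dd y$ and $I_2=-\int(y\Phi+\Phi')\log\Phi\dd y$.

The variable $-\log\Phi(N)$ is exponential with mean one. Integration by parts and the Cauchy--Schwarz inequality give $I_1=\E[N(1+\log\Phi(N))]\le1$. Similarly,
\[
I_2=1+\tfrac14\operatorname{Cov}\big(N^2,\log[\Phi(N)\Phi(-N)]\big)\le1,
\]
because $\Phi(y)\Phi(-y)$ decreases in $|y|$.

Choose $t=\theta^2/4$. Then $\E[-P_q\log P_q]\le\frac15\theta^2(1+\theta/5)$. From $\ell\ge\theta/\pi+\theta^2/(2\pi^2)$ we get $\omega^2\ell/\theta^2\ge\pi/\theta-3/2$. Also $\omega(1+\theta/5)\le\pi$. Therefore
\[
\frac{\omega^2}{\theta^2}\Psi(q)\ge\frac\pi\theta-\frac32-\frac{\pi^2}5,\qquad J(q)\le4\log\frac2\theta-1+2t^2 .
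\]
For $\rho\ge0.95$ we have $\theta<0.318$, so $2t^2<0.002$. Since $a\le\theta/\omega$, condition~\eqref{eq:D} follows once $\pi/\theta-4\log(2/\theta)>2.48$. This function decreases on $(0,\pi/4)$ and exceeds $2.52$ at $\theta=0.318$.\qed

\subsection{The limit \texorpdfstring{$\rho\to1$}{rho to 1}}\label{app:limit}

In this subsection the constants do not depend on $\theta$. Put $L=\log(1/\theta)$. Since $\ell\ge\theta/\pi$, Lemma~\ref{lem:count} and Theorem~\ref{thm:line} give
\begin{equation}\label{eq:upperasym}
\aK<\alpha_*\le(1+o(1))\,\pi L/\theta .
\end{equation}

For the lower bound, note that $\Psi(q)\le\E(P_q/\psi)^2-1=\Pi(q)-1$. For $q\le1/2$ the series for $\Pi$ gives $\Psi\le C\theta^2q^2$, so $J/(2\Psi)\ge c/\theta^2$.

For $q\ge1/2$ write $q=\cos(y\theta)$ with $0<y\theta\le\pi/3$. Convexity of $v\mapsto\cos\sqrt v$ on $[0,\pi^2]$ gives $\rho q\ge\cos(\theta\sqrt{1+y^2})$. By~\eqref{eq:Pi},
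\[
\Psi(q)\le\frac\pi{\omega^2}\big[\arccos(\rho q)-y\theta\big]\le\frac{\pi\theta}{\omega^2}\big(\sqrt{1+y^2}-y\big)\le\frac{\pi\theta}{\omega^2(1+y)} .
\]
If $y\ge L^2$, then $J/(2\Psi)\ge cL^2/\theta$. If $y\le L^2$, then $J\ge2L-4\log L-1$, so $J/(2\Psi)\ge(1+y)(1-o(1))\pi L/\theta$. With~\eqref{eq:upperasym}, this proves $\aK\sim\alpha_*\sim\pi L/\theta$. It also shows that $y=o(1)$, that is $1-q=o(\theta^2)$, uniformly on $Q$.

It remains to study this region. Put $\epsilon=1-q$ and $\beta=\sqrt{q/\epsilon}$. As $K$ is a cone, $f_0(q,h)=f_0(0,h/\sqrt\epsilon)$. Since $2\Psi^{(j)}(q)=\E|D^jf_0(q,X_q)|^2$ for $j=1,2$, Lemma~\ref{lem:f}(c) gives
\[
2\psi\,\epsilon^j\,\Psi^{(j)}(q)=\E\,\mathcal T_j(\beta Z),\qquad \mathcal T_j=e^{f_0(0,\cdot)}\,|D^jf_0(0,\cdot)|^2 .
\]
At distance $D$ from $\partial K$, the smaller of $e^{f_0(0,\cdot)}$ and $1-e^{f_0(0,\cdot)}$ is at most $e^{-D^2/2}$. Applying~\eqref{eq:Hermite} to $K$ and to $K^c$ gives $\mathcal T_j\le Ce^{-D^2/4}$.

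The boundary $\partial K$ consists of two lines. On the part of the plane closer to one of them, use the normal coordinate $v$ and the tangential coordinate $\beta v'$. The contribution of this part to $\beta\,\E\mathcal T_j(\beta Z)$ is the integral over it of $\mathcal T_j\,\Phi'(v/\beta)\Phi'(v')\dd v\dd v'$. The integrand is dominated by $Ce^{-v^2/4}\Phi'(v')$. For fixed $v$ and $v'\ne0$, the distance to the other line tends to infinity as $\beta\theta\to\infty$. So $\mathcal T_j$ tends to the half-plane profile $\Phi\,|(\log\Phi)^{(j)}|^2$ at $\pm v$. By dominated convergence there are absolute constants $c_1,c_2>0$ such that
\[
2\psi\,\Psi^{(j)}(q)=(c_j+o(1))\,\epsilon^{1/2-j}\qquad\text{as }\epsilon/\theta^2\to0,
\]
uniformly in $\theta\le\pi/2$. Integrating the case $j=2$ at fixed $\theta$ shows that $c_1=2c_2$.

Thus there is an absolute $\delta>0$ such that, for $\epsilon\le\delta\theta^2$,
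\[
\frac{\Psi''}{\Psi'}\le\frac3{4\epsilon}<\frac1{q\epsilon}=\frac{J''}{J'} .
\]
On this interval every critical point of $2\aK\Psi-J$ has a negative second derivative, so there is at most one. For small $\theta$ the interval contains $Q$, and all points of $Q$ are critical points. Hence $Q$ is a single point, at which $\Lambda_{\aK}''<0$.\qed

\begin{thebibliography}{99}\small
\bibitem{RPG} P.~Rotondo, M.~Pastore, M.~Gherardi, Beyond the storage capacity: data-driven satisfiability transition, \emph{Phys. Rev. Lett.} 125 (2020), arXiv:2005.09992.
\bibitem{PREG} M.~Pastore, P.~Rotondo, V.~Erba, M.~Gherardi, Statistical learning theory of structured data, \emph{Phys. Rev. E} 102 (2020), arXiv:2005.10002.
\bibitem{Gardner} E.~Gardner, The space of interactions in neural network models, \emph{J. Phys. A} 21 (1988).
\bibitem{Pastore} M.~Pastore, Critical properties of the SAT/UNSAT transitions in the classification problem of structured data, arXiv:2109.08502 (2021).
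\bibitem{FPSUZ} S.~Franz, G.~Parisi, M.~Sevelev, P.~Urbani, F.~Zamponi, Universality of the SAT-UNSAT (jamming) threshold in non-convex continuous constraint satisfaction problems, \emph{SciPost Phys.} 2 (2017), 019.
\bibitem{APZ} B.~Aubin, W.~Perkins, L.~Zdeborov\'a, Storage capacity in symmetric binary perceptrons, \emph{J. Phys. A} 52 (2019).
\bibitem{OAI1} OpenAI, The free energy of the spherical random perceptron, preprint, github.com/openai/math (September 2026).
\bibitem{OAI2} OpenAI, Microscopic jamming in the negative spherical perceptron, preprint, github.com/openai/math (September 2026).
\bibitem{DGHL} H.~Du, S.~Gong, B.~Huang, Z.~Li, Free energy fluctuations of symmetric perceptron models up to and including criticality, arXiv:2610.31736 (2026).
\bibitem{ACZ} A.~Auffinger, W.-K.~Chen, Q.~Zeng, The SK model is infinite step replica symmetry breaking at zero temperature, arXiv:1703.06872 (2017).
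\bibitem{Zhou} Y.~Zhou, Existence of full replica symmetry breaking for the Sherrington--Kirkpatrick model at low temperature, arXiv:2504.00269 (2025).
\bibitem{Lopatto} P.~Lopatto, Full replica symmetry breaking in the Sherrington--Kirkpatrick model, arXiv:2607.11756 (2026).
\bibitem{BKMMZ} J.~Barbier, F.~Krzakala, N.~Macris, L.~Miolane, L.~Zdeborov\'a, Optimal errors and phase transitions in high-dimensional generalized linear models, \emph{PNAS} 116 (2019).
\bibitem{CKPZ} A.~Coja-Oghlan, F.~Krzakala, W.~Perkins, L.~Zdeborov\'a, Information-theoretic thresholds from the cavity method, \emph{Adv. Math.} 333 (2018).
\bibitem{AC} A.~Auffinger, W.-K.~Chen, On properties of Parisi measures, arXiv:1303.3573 (2013).
\bibitem{Bouten} M.~Bouten, Replica symmetry instability in perceptron models, \emph{J. Phys. A} 27 (1994).
\bibitem{MourratU} J.-C.~Mourrat, Un-inverting the Parisi formula, arXiv:2308.10715 (2023).
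\bibitem{MZ} A.~Montanari, K.~Zhou, Which exceptional low-dimensional projections of a Gaussian point cloud can be found in polynomial time?, arXiv:2406.02970 (2024).
\bibitem{BG} S.~Bobkov, F.~G\"otze, Exponential integrability and transportation cost related to logarithmic Sobolev inequalities, \emph{J. Funct. Anal.} 163 (1999).
\bibitem{Mourrat} J.-C.~Mourrat, Nonconvex interactions in mean-field spin glass models, \emph{Probab. Math. Phys.} 2 (2021).
\bibitem{ASS} M.~Aizenman, R.~Sims, S.~Starr, Extended variational principle for the Sherrington--Kirkpatrick spin-glass model, \emph{Phys. Rev. B} 68 (2003).
\bibitem{Panchenko} D.~Panchenko, \emph{The Sherrington--Kirkpatrick Model}, Springer (2013).
\bibitem{Talagrand} M.~Talagrand, \emph{Mean Field Models for Spin Glasses}, Vol.~II, Springer (2011).
\bibitem{NS} S.~Nakajima, N.~Sun, Sharp threshold sequence and universality for Ising perceptron models, \emph{Proc. SODA} (2023).
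\bibitem{Cheng} M.~C.~Cheng, The orthant probabilities of four Gaussian variates, \emph{Ann. Math. Statist.} 40 (1969).
\end{thebibliography}

\end{document}
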